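\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\title{\Large Equivariant Passing--Bablok regression\\ in deterministic $\Oh(n\sqrt{\log n})$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The equivariant Passing--Bablok estimator, used in method comparison studies, is the median of the absolute slopes determined by $n$ observations. Raymaekers and Dufey compute it in $\Oh(n\log n)$ expected time. We compute it exactly in $\Oh(n\sqrt{\log n})$ worst-case time and $\Oh(n)$ space, without randomization, whenever the measurements are integers that fit in a machine word. The bound holds for every word length and with arbitrary ties. It also holds for general slope selection, and hence for the Theil--Sen estimator, where the deterministic bound has been $\Oh(n\log n)$ since 1989. More generally, we show that the estimator has the same deterministic complexity as counting the inversions of a permutation, for all sufficiently regular time bounds. The main tool is a deterministic method for dividing a planar point set into classes that no line splits often.
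\end{abstract}

\section{Introduction}

The regression method of \citet{PB83} is used in clinical chemistry to compare two measurement procedures when both are subject to error and outliers cannot be excluded. Its equivariant form \citep{Bablok88}, abbreviated ePB, also applies when the procedures report on different scales. The ePB slope is closely tied to Kendall's rank correlation and equals the median of the absolute pairwise slopes \citep{Dufey20}. \citet{RD22} showed that these slopes need not be listed. Their randomized algorithm finds the median in $\Oh(n\log n)$ expected time and $\Oh(n)$ space.

The corresponding problem for signed slopes, known as slope selection, has a longer history. \citet{Cole89} solved it deterministically in $\Oh(n\log n)$ time, and \citet{KS93} and \citet{BC98} reached the same bound by other methods. Simpler randomized algorithms are due to \citet{Mat91} and \citet{DMN92}. The bound is optimal for algebraic decision trees, but that lower bound does not apply to fixed-point data stored in machine words. For such data \citet{CP10a} count inversions in $\Oh(n\sqrt{\log n})$ time and deduce slope selection in $\Oh(n\sqrt{\log n})$ \emph{expected} time. Their selection algorithm needs random samples of slopes. The known deterministic substitutes for sampling cost order $n\log n$ on their own, so faster counting does not speed them up.

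We give a deterministic algorithm that selects any absolute or signed slope in $\Oh(n\sqrt{\log n})$ time and $\Oh(n)$ space. For fixed-point data this lowers the bound of \citet{RD22} by a factor $\sqrt{\log n}$ and makes it hold in the worst case. To our knowledge it is also the first deterministic $o(n\log n)$ algorithm for slope selection. The exponent $1/2$ enters only through inversion counting: for every $\gamma>0$, the ePB slope can be computed deterministically in $\Oh(n\log^\gamma n)$ time and linear space if and only if inversions can be counted within these bounds.

In place of sampling, we divide the data into classes and let one point stand for each class. Suitable partitions go back to \citet{Willard82} and \citet{Mat92}, whose constructions take order $n\log n$ time at the accuracy we need. Our faster construction builds on the recursive rounding and packing that \citet{CP10b} developed for locating points in a given subdivision. Here no subdivision is given, and the difficulty is to find one deterministically while the points are packed.

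Section~\ref{sec:method} presents the algorithm, its running time and the converse reduction. Section~\ref{sec:conclusion} discusses the scope of the results. Proofs not given in the text are in the supplementary material at the end.

\section{Methodology}\label{sec:method}

\subsection{The estimator and the model of computation}

Let $p_i=(x_i,y_i)$ be $n$ observations and put $s_{ij}=(y_j-y_i)/(x_j-x_i)$. We treat ties as \citet{RD22} do. Pairs of identical points are discarded, and any other pair with $x_i=x_j$ has absolute slope $+\infty$. Slopes are always counted with multiplicity. If $K_0$ pairs remain, the ePB slope $\hat\beta$ is the $k$th smallest of the $|s_{ij}|$, where $k=\lfloor K_0/2\rfloor+1$.

We work on the standard word RAM with any word length $w\ge\log n$, where logarithms are binary. Integer arithmetic including multiplication and division, shifts, Boolean operations and memory access take constant time. The same then holds for integers of $\Oh(w)$ bits. Space is measured in words. Coordinates are integers in $[0,2^w)$, which covers fixed-point measurements after a translation and a change of units. We assume throughout that $n$ exceeds a suitable constant.

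We use the following published results. All algorithms in the list are deterministic.
\begin{itemize}
\item[(F1)] The inversions of a permutation of $n$ elements can be counted in $\Oh(n\sqrt{\log n})$ time and linear space \citep{CP10a}.
\item[(F2)] One can sort $n$ words in $\Oh(n\log\log n)$ time and linear space \citep{Han04}. A constant number of stable passes extends this to keys of $\Oh(w)$ bits.
\item[(F3)] Order statistics of a list, and hence weighted quantiles, can be found in linear time \citep{Blum73}.
\item[(F4)] Call the intersection of two open halfplanes a \emph{wedge}. Its \emph{density} in a finite multiset $S$ is the fraction of $S$ that it contains, or zero if $S$ is empty. Fix $\zeta>0$. There is a constant $q$ such that every nonempty $S$ has a \emph{$\zeta$-approximation} of size $q$. This is a list of exactly $q$ members of $S$, with repetitions allowed, in which the density of every wedge is within $\zeta$ of its density in $S$ \citep{VC71}. Moreover, in $\Oh(|S|)$ time one can find a \emph{$\zeta$-net} of constant size, that is, a subset of $S$ meeting every wedge of density greater than $\zeta$ \citep{Mat95,CM96}.
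\end{itemize}

\subsection{Passing--Bablok regression without sampling}

\subsubsection{Counting and summarizing slopes}

Call $u$ \emph{regular} if neither $u$ nor $-u$ is a slope. The \emph{order at $u$} sorts the observations by $y_i-ux_i$. For regular $u$ only identical points tie, and we order these by index. If $a<b$ are regular, two observations appear in opposite orders at $a$ and $b$ exactly when their slope lies in $(a,b)$. Counting these slopes therefore amounts to counting inversions, as in \citet{Cole89}.

We shall count many times, so it matters that counting becomes cheaper as the interval shrinks.

\begin{proposition}\label{prop:count}
Suppose a permutation of $n$ elements is known to have at most $K=nD$ inversions, where $D\ge1$, and put $m=\lceil D\log n\rceil$. Counting its inversions reduces, in $\Oh(n)$ time, to counting inversions in permutations of size at most $\min(n,4m)$ and of total size at most $3n$.
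\end{proposition}

A line \emph{splits} a multiset of points if the multiset has points strictly on both sides of it. A partition of a multiset $G$ is \emph{$\varepsilon$-fine} if, for every line, the classes split by that line have total size at most $\varepsilon|G|$. The next result is the technical core of the paper.

\begin{proposition}\label{prop:partition}
For every $\eta>0$ there is a constant $C\ge1$ with the following property. Given $m$ points and an integer $1\le\ell\le w/C$, a $2^{-\ell}$-fine partition with at most $2^{C\ell}$ classes can be computed deterministically in $\Oh(m\ell^\eta+2^{C\ell})$ time and $\Oh(m+2^{C\ell})$ space.
\end{proposition}

Applied to the whole sample, this approximates slope counts with an error proportional to $n^2$. Applied to suitable blocks of the sample, it gives an error proportional to the number of slopes still under consideration.

\begin{proposition}\label{prop:summary}
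Let $\eta,C,\ell$ be as in Proposition~\ref{prop:partition}. Suppose we are given the orders at two regular numbers $a<b$ and an upper bound $K=nD$, with $1\le D\le n$, on the number of slopes in $(a,b)$. Put
\[
Z=n\,4^{C\ell}\min\Bigl(1,\frac{\log n}{D}\Bigr).
\]
In $\Oh(n\ell^\eta+Z)$ time and $\Oh(n+Z)$ space one can construct deterministically a list of $\Oh(Z)$ slopes from $(a,b)$ with positive weights, such that for every regular $t\in[a,b]$ the total weight below $t$ differs from the number of slopes in $(a,t)$ by at most $200\cdot2^{-\ell}K$.
\end{proposition}

Weighted representative slopes were used by \citet{KS93}, who obtain them from expander graphs and discard a constant fraction of the candidates in each round. Proposition~\ref{prop:summary} will let us pass from $nD$ candidates to $nD^{\theta}$, for a constant $\theta<1$.

\subsubsection{Treatment of ties and endpoints}

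By sorting the points by $x$, by $y$ and lexicographically, we count the discarded pairs and the absolute slopes equal to $0$ or $+\infty$. If the requested order statistic is $0$ or $+\infty$, we return it.

Every finite slope is a fraction with denominator below $2^w$. Two distinct fractions of this kind differ by more than $2\nu$, where $\nu=2^{-2w-1}$. For any such fraction $s$, the numbers $s\pm\nu$ are therefore regular, and no slope other than $s$ lies between them. All our endpoints have this form. They are rationals of $\Oh(w)$ bits, so (F2) gives the order at an endpoint after clearing denominators.

For $0<a<b$, the absolute slopes in $(a,b)$ consist of the slopes of the data in $(a,b)$ together with those of the \emph{mirrored data} $(x_i,2^w-1-y_i)$. Each operation below is carried out on both data sets.

\subsubsection{Description of the algorithm}

We maintain regular endpoints $0<a<b$, the number $K$ of absolute slopes in $(a,b)$, and the rank $k^*\in\{1,\dots,K\}$ of the target among them. Initially $a=\nu$ and $b=2^w-\nu$. Write $F(t)$ for the number of absolute slopes in $(a,t)$, and let $D=K/n$. While $K>n$ we perform the following round.

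\begin{enumerate}
\item If $D\ge\log^2n$, set $\ell=\max(12,\lfloor(\log D)/(4C)\rfloor)$. Otherwise set $\ell=12$. Put $\Delta=400\cdot2^{-\ell}K$.
\item Apply Proposition~\ref{prop:summary} to both data sets and join the lists. Let $\hat F(t)$ be the total weight of the entries that are at most $t$. Then $|\hat F(t)-F(t)|\le\Delta$ for regular $t\in[a,b]$.
\item If $k^*\le\Delta$, set $a'=a$. Otherwise let $s^-$ be the smallest entry with $\hat F(s^-)\ge k^*-\Delta$, and set $a'=s^-+\nu$.
\item If $\hat F(b)<k^*+\Delta$, set $b'=b$. Otherwise let $s^+$ be the smallest entry with $\hat F(s^+)\ge k^*+\Delta$, and set $b'=s^+-\nu$.
\item Compute the orders at $a'$ and $b'$, and obtain $F(a')$ and $F(b')$ exactly from Proposition~\ref{prop:count}.
\item If $F(a')\ge k^*$, return $s^-$. If $F(b')<k^*$, return $s^+$. Otherwise continue with the interval $(a',b')$, the count $F(b')-F(a')$ and the rank $k^*-F(a')$.
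\end{enumerate}

Once $K\le n$, we turn the order at $a$ into the order at $b$ by insertion sort. This takes $\Oh(n)$ time, and its exchanges list the remaining slopes. We select the target among them by (F3).

To state the running time, call $\psi:[1,\infty)\to(0,\infty)$ \emph{admissible} if $\psi(2x)=\Oh(\psi(x))$ and $\psi(x)/x^\gamma$ is nondecreasing for some $\gamma>0$.

\begin{theorem}\label{thm:main}
Any order statistic of the absolute slopes, and in particular the ePB slope, can be computed deterministically in $\Oh(n\sqrt{\log n})$ time and $\Oh(n)$ space.

More generally, let $\psi$ be admissible. If inversions can be counted deterministically in $\Oh(n\psi(\log n))$ time and linear space, then these order statistics can be computed deterministically within the same bounds.
\end{theorem}

\subsection{Equivalence with counting inversions}

In the other direction, a single ePB fit determines the number of inversions of a permutation.

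\begin{proposition}\label{prop:converse}
From a permutation of $n\ge2$ elements one can construct, in $\Oh(n)$ time, an integer $J$ and $5n$ points with integer coordinates of magnitude $\Oh(n^4)$, such that the permutation has exactly $J-\hat\beta$ inversions.
\end{proposition}

Words of $\Oh(w)$ bits can be simulated with constant overhead. Theorem~\ref{thm:main} and Proposition~\ref{prop:converse} therefore give the following equivalence, where bounds are understood to hold for all $w\ge\log n$.

\begin{corollary}\label{cor:equiv}
For admissible $\psi$, the ePB slope can be computed deterministically in $\Oh(n\psi(\log n))$ time and linear space if and only if inversions can be counted deterministically within these bounds.
\end{corollary}

\subsection{Signed slopes, inference and real-valued data}

The rounds remain valid if only one of the two data sets is used. They then select among the positive slopes, or among the absolute values of the negative slopes. One inversion count tells us how many slopes there are of each sign, which gives the following.

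\begin{corollary}
Theorem~\ref{thm:main} also holds for order statistics of the finite signed slopes, and hence for the Theil--Sen estimator.
\end{corollary}

Rank-based confidence limits for the ePB slope are order statistics of the absolute slopes, so Theorem~\ref{thm:main} applies to them once their ranks are specified. The median of the residuals $y_i-\hat\beta x_i$, which estimates the intercept, takes $\Oh(n)$ further time.

For arbitrary real data, our rounds give the bound of \citet{RD22} in the worst case. This is to be expected from the deterministic algorithms for signed slopes, and we record it for completeness.

\begin{proposition}\label{prop:real}
With unit-cost real arithmetic, any order statistic of the absolute slopes of $n$ real points can be computed deterministically in $\Oh(n\log n)$ time and $\Oh(n)$ space.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

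For fixed-point data, the ePB and Theil--Sen estimators can be computed exactly in $\Oh(n\sqrt{\log n})$ worst-case time and linear space. Within the class of admissible bounds, any further gain for the ePB estimator is equivalent to a gain for counting inversions, which is the problem of computing Kendall's $\tau$ from ranks. \citet{KK25} relate that problem to several others with the same running time. Our results are asymptotic. The constants in Proposition~\ref{prop:partition} are large, and we do not claim that the algorithm outperforms the randomized one at the sample sizes of clinical studies.

\begin{thebibliography}{99}\small
\bibitem[Bablok et~al.(1988)]{Bablok88} Bablok, W., H. Passing, R. Bender, and B. Schneider (1988). A general regression procedure for method transformation. \emph{J. Clin. Chem. Clin. Biochem.} 26, 783--790.
\bibitem[Behrend(1946)]{Behrend46} Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 331--332.
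\bibitem[Blum et~al.(1973)]{Blum73} Blum, M., R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan (1973). Time bounds for selection. \emph{J. Comput. Syst. Sci.} 7, 448--461.
\bibitem[Br\"onnimann and Chazelle(1998)]{BC98} Br\"onnimann, H. and B. Chazelle (1998). Optimal slope selection via cuttings. \emph{Comput. Geom.} 10, 23--29.
\bibitem[Chan and P\u{a}tra\c{s}cu(2010a)]{CP10a} Chan, T. M. and M. P\u{a}tra\c{s}cu (2010a). Counting inversions, offline orthogonal range counting, and related problems. \emph{Proc. SODA}, 161--173.
\bibitem[Chan and P\u{a}tra\c{s}cu(2010b)]{CP10b} Chan, T. M. and M. P\u{a}tra\c{s}cu (2010b). Transdichotomous results in computational geometry, II: Offline search. arXiv:1010.1948.
\bibitem[Chazelle and Matou\v{s}ek(1996)]{CM96} Chazelle, B. and J. Matou\v{s}ek (1996). On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms} 21, 579--597.
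\bibitem[Cole et~al.(1989)]{Cole89} Cole, R., J. S. Salowe, W. L. Steiger, and E. Szemer\'edi (1989). An optimal-time algorithm for slope selection. \emph{SIAM J. Comput.} 18, 792--810.
\bibitem[Coppersmith and Winograd(1990)]{CW90} Coppersmith, D. and S. Winograd (1990). Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.} 9, 251--280.
\bibitem[Diaconis and Graham(1977)]{DG77} Diaconis, P. and R. L. Graham (1977). Spearman's footrule as a measure of disarray. \emph{J. R. Stat. Soc. B} 39, 262--268.
\bibitem[Dillencourt et~al.(1992)]{DMN92} Dillencourt, M. B., D. M. Mount, and N. S. Netanyahu (1992). A randomized algorithm for slope selection. \emph{Int. J. Comput. Geom. Appl.} 2, 1--27.
\bibitem[Dufey(2020)]{Dufey20} Dufey, F. (2020). Derivation of Passing--Bablok regression from Kendall's tau. \emph{Int. J. Biostat.} 16(2).
\bibitem[Han(2001)]{Han01} Han, Y. (2001). Improved fast integer sorting in linear space. \emph{Inf. Comput.} 170, 81--94.
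\bibitem[Han(2004)]{Han04} Han, Y. (2004). Deterministic sorting in $O(n\log\log n)$ time and linear space. \emph{J. Algorithms} 50, 96--105.
\bibitem[Katz and Sharir(1993)]{KS93} Katz, M. J. and M. Sharir (1993). Optimal slope selection via expanders. \emph{Inf. Process. Lett.} 47, 115--122.
\bibitem[Kempa and Kociumaka(2025)]{KK25} Kempa, D. and T. Kociumaka (2025). On the hardness hierarchy for the $O(n\sqrt{\log n})$ complexity in the word RAM. arXiv:2503.21049.
\bibitem[Matou\v{s}ek(1991)]{Mat91} Matou\v{s}ek, J. (1991). Randomized optimal algorithm for slope selection. \emph{Inf. Process. Lett.} 39, 183--187.
\bibitem[Matou\v{s}ek(1992)]{Mat92} Matou\v{s}ek, J. (1992). Efficient partition trees. \emph{Discrete Comput. Geom.} 8, 315--334.
\bibitem[Matou\v{s}ek(1995)]{Mat95} Matou\v{s}ek, J. (1995). Approximations and optimal geometric divide-and-conquer. \emph{J. Comput. Syst. Sci.} 50, 203--208.
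\bibitem[Mehlhorn(1979)]{Mehlhorn79} Mehlhorn, K. (1979). Sorting presorted files. \emph{Proc. 4th GI Conference on Theoretical Computer Science}, 199--212.
\bibitem[Passing and Bablok(1983)]{PB83} Passing, H. and W. Bablok (1983). A new biometrical procedure for testing the equality of measurements from two different analytical methods. \emph{J. Clin. Chem. Clin. Biochem.} 21, 709--720.
\bibitem[Raymaekers and Dufey(2022)]{RD22} Raymaekers, J. and F. Dufey (2022). Equivariant Passing--Bablok regression in quasilinear time. arXiv:2202.08060.
\bibitem[Vapnik and Chervonenkis(1971)]{VC71} Vapnik, V. N. and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.
\bibitem[Willard(1982)]{Willard82} Willard, D. E. (1982). Polygon retrieval. \emph{SIAM J. Comput.} 11, 149--165.
\end{thebibliography}

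\appendix
\section*{Supplementary material}

Let $\pi$ be a permutation of $\{0,\dots,n-1\}$ with at most $K$ inversions, and put $\delta_i=|\pi(i)-i|$. We use two elementary facts:
\begin{equation}\label{eq:disp}
\sum_i\delta_i\le2K,\qquad |i-j|<\delta_i+\delta_j\quad\text{for every inversion }\{i,j\}.
\end{equation}
The first \citep{DG77} holds because $i$ takes part in at least $\delta_i$ inversions. For the second, $i<j$ and $\pi(i)>\pi(j)$ give $j-i<(j-\pi(j))+(\pi(i)-i)$.

\section{Proof of Proposition~\ref{prop:count}}

Call $i$ \emph{long} if $\delta_i>m$, and \emph{short} otherwise. By \eqref{eq:disp} there are at most $2n/\log n$ long indices, so merge sort counts the inversions among them in $\Oh(n)$ time.

For a long index $i$, consider
\[
\#\{j\text{ short}:\pi(j)<\pi(i)\}-\#\{j\text{ short}:j<i\}.
\]
This is the number of inversions of $i$ with short $j>i$, minus the number with short $j<i$. If $\pi(i)>i$, there is no inversion of the second kind, since it would force $\delta_j>\delta_i$. If $\pi(i)<i$, there is likewise none of the first kind. The absolute value of the difference therefore counts the inversions of $i$ with short indices. Two arrays of prefix sums give all these values in $\Oh(n)$ time.

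Finally, cut the positions into consecutive intervals of length $2m$, the last possibly shorter. By \eqref{eq:disp}, an inversion of two short indices lies within one interval or two adjacent ones. If there is only one interval, count its short inversions directly. Otherwise add the counts for all unions of two adjacent intervals, and subtract the counts for all intervals except the first and last. These instances have size at most $\min(n,4m)$ and total size at most $3n$. The values in each instance lie in a range of length at most $\min(n,6m)$, so bucket sorting replaces them by their ranks in $\Oh(n)$ total time. \qed

\section{Proof of Proposition~\ref{prop:partition}}

We first obtain constant fineness from a net. We then perform that step on many low-precision points at once, and finally recover full precision by a recursion of constant depth. We repeatedly use that a line splitting a set also splits every superset. In particular, refining each class of an $\varepsilon$-fine partition in an $\varepsilon'$-fine way gives an $\varepsilon\varepsilon'$-fine partition.

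\subsection{From nets to partitions}

The following is a form of the test set argument of \citet{Mat92}. It needs no general position assumption.

\begin{lemma}\label{lem:net}
Let $Q$ be a finite set containing three noncollinear points, and suppose every wedge disjoint from $Q$ has density at most $1/384$ in $G$. Classify the points of $G$ by their signs (positive, zero or negative) with respect to all lines through two distinct points of $Q$. The resulting partition is $(1/64)$-fine.
\end{lemma}

\begin{proof}
Consider a line $f=0$, with $f$ affine. A small change of the constant term makes $f$ nonzero on $Q$, and every split class remains split. The affine functions $g$ with $g(z)f(z)\ge0$ for all $z\in Q$ form a polyhedral cone in a three-dimensional space. The cone is pointed, because only $g=0$ vanishes on $Q$. Hence $f$ is a nonnegative combination of at most three generators $g_i$ of extreme rays. Each $g_i$ satisfies two independent constraints with equality, so it vanishes at two distinct points of $Q$. Its sign is therefore constant on every class.

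If $f$ takes both signs on a class, then some $g_i$ is positive and some $g_{i'}$ is negative on that class. The class thus lies in one of at most six wedges $\{g_i>0>g_{i'}\}$. None of them meets $Q$, by the definition of the cone. Together they contain at most $6|G|/384=|G|/64$ points.
\end{proof}

\subsection{Packed points}

Fix an integer $d\ge1$ with $7/(d+3)\le\eta$. Implicit constants in this section may depend on $d$. Let $r$ be the smallest power of two that exceeds a sufficiently large constant and satisfies $\Lambda:=r^{d+3}\ge\ell$. Then $\Lambda=\Oh(\ell)$. We call a quantity \emph{negligible} if it is at most $2^{\Oh(\Lambda)}$. The constant $C$ is chosen last, so that $\Lambda\le C\ell\le w$ and all negligible quantities below are at most $2^{C\ell}$.

For $j=0,\dots,d$ put $h_j=r^{d-j}\lceil w/r^d\rceil$. Then
\[
w\le h_0=r^jh_j\le2w,\qquad h_j\ge r^{d-j+3}.
\]
A \emph{level-$j$ vector} consists of $r^j$ consecutive fields, called \emph{lanes}, of $ch_j$ bits each. It occupies $\Oh(1)$ words. All numbers computed at level $j$ have $\Oh(h_j)$ bits, and the constant $c$ is chosen so that a sum of $r^d$ of them fits in a lane. Signed numbers are stored as differences of nonnegative ones. A vector of points is a pair of coordinate vectors.

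With precomputed masks, lane-wise addition, subtraction, comparison, conditional choice and shifts by a common amount take $\Oh(1)$ time. Equally spaced fields can be concatenated in $\Oh(\log r)$ time, by repeatedly joining neighbouring runs of fields with a mask and a shift.

We also need lane-wise multiplication. For this we use the progression-free sets of \citet{Behrend46}. Such sets are also used to isolate independent products by \citet{CW90}.

\begin{lemma}\label{lem:mult}
After negligible preprocessing, two level-$j$ vectors can be multiplied lane by lane in $\Oh(r^2)$ time.
\end{lemma}

\begin{proof}
Write each lane index $i$ in base $r$, with digit vector $\mathbf i=(i_0,\dots,i_{d-1})$. Colour $i$ by $\|\mathbf i\|^2$ together with the set $\{t:i_t<r/2\}$. There are $\Oh(r^2)$ colours. Suppose that $i,i',s$ have the same colour and $i+i'=2s$. Then $|i_t+i'_t-2s_t|<r$ for every $t$, which forces $\mathbf i+\mathbf i'=2\mathbf s$. The three norms are equal, so $i=i'=s$.

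For each colour, erase all other lanes in both vectors and multiply the two resulting integers. If the entries are $u_i$ and $v_i$, lane $2s$ of the product holds the sum of $u_iv_{i'}$ over indices of this colour with $i+i'=2s$. When $s$ has this colour, the sum is $u_sv_s$. Keep these lanes, combine the results for all colours, and concatenate the even lanes.
\end{proof}

The points will be divided into \emph{groups}, and one vector may hold points of several groups. Following \citet{Han01} and \citet{CP10b}, we treat together the vectors that have the same pattern of groups. A \emph{level-$j$ layout} is a list of $N$ level-$j$ vectors of points with coordinates in $[0,2^{h_j})$. Each vector has a \emph{type} of $\Oh(\Lambda)$ bits. A table gives, for each type and lane, the group of the point in that lane, or declares the lane empty. Empty lanes are kept at zero. The numbers of types and groups are negligible.

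Up to negligible additional cost, a layout supports the following operations.
\begin{itemize}
\item The vectors can be bucketed by type in $\Oh(N)$ time.
\item Given an $\Oh(h_j)$-bit number for each group, one lookup by type supplies every lane of a vector with the number for its group.
\item Given a value for each point, a maximizer in every group can be found in $\Oh(N)$ time. Take lane-wise maxima over the vectors of each type, carrying the points along, and then inspect the remaining vectors lane by lane.
\item Given a \emph{tag} of fixed length $\Oh(\Lambda/r^j)$ for each point, the groups can be subdivided by tag in $\Oh(N\log r)$ time. Append the concatenated tags of each vector to its type and rebuild the table.
\end{itemize}

\begin{lemma}\label{lem:levels}
For $j=0,\dots,d$ there is a deterministic procedure $\mathcal P_j$ that takes a level-$j$ layout of $N$ vectors and gives each point, in its lane, a tag of $\Oh(r^{d-j})$ bits. The tags induce an $\varepsilon_j$-fine partition of every group, where $\varepsilon_j=64^{-r^{d-j}}$. Apart from negligible terms, the procedure uses $\Oh(r^4N)$ time and $\Oh(N)$ space.
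\end{lemma}

We prove the lemma by downward induction on $j$. The lengths of the tags will not depend on the lengths of the input types.

\subsection{The case $j=d$}

Put $\zeta=1/(384(d+1))$, take $q$ from (F4), and assume $r\ge2q$. We construct a net for each group by repeated thinning, in the manner of \citet{Mat95}.

Perform $d$ stages on a copy of the layout. In each stage, set aside fewer than $r$ vectors of each type and divide the others into batches of $r$ vectors of equal type. Replace each batch by $q$ vectors of that type which hold, in every lane, a $\zeta$-approximation of the $r$ points previously in that lane.

To do this quickly, compute the \emph{signature} of the batch. For every lane it records the orientations of all triples of the $r$ points, and the comparisons of both coordinates for all pairs. It has $\Oh(r^3r^d)=\Oh(\Lambda)$ bits and takes $\Oh(r^5)$ time by Lemma~\ref{lem:mult}.

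The signature determines, in each lane, which subsets are cut out by wedges. Indeed, a subset is cut off by an open halfplane exactly when its convex hull is disjoint from that of its complement. By Kirchberger's theorem, the hulls of two finite planar sets meet only if they already meet for subsets with at most four points in total. For four points this can be read from the orientations and coordinate comparisons. One choice of $q$ indices per lane therefore serves all batches with the same signature.

When a signature first occurs, we find such indices by exhaustive search on that batch and store them as $qr$ masks. All these searches together have negligible cost. With the masks, a batch is replaced in $\Oh(r)$ time. Each stage at least halves the number of vectors, so the stages take $\Oh(r^4N)$ time in total.

At the end at most $N(q/r)^d$ vectors survive, and they hold at most $q^dN=\Oh(N)$ points. Unpack them, as well as the negligibly many vectors that were set aside. For a group $G$, let $S_i$ be its multiset of survivors after stage $i$, with $S_0=G$, and let $E_i$ be its points set aside in stage $i$. By (F4), compute $\zeta$-nets of $E_1,\dots,E_d$ and $S_d$. Let $Q$ be their union together with $(0,0)$, $(1,0)$ and $(0,1)$. Over all groups this takes $\Oh(N)$ time plus a negligible term, and each $Q$ has constant size.

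Consider a wedge disjoint from $Q$, and let $\mu_i$ be its density in $S_i$. Then $\mu_d\le\zeta$. Its density in $E_i$ is at most $\zeta$. Averaging over batches and lanes shows that its density in the rest of $S_{i-1}$ is at most $\mu_i+\zeta$. Thus $\mu_{i-1}\le\mu_i+\zeta$, and $\mu_0\le(d+1)\zeta=1/384$.

Lemma~\ref{lem:net} now applies. Its signs form a tag of constant length, which we compute on the original layout with $\Oh(1)$ lookups and lane-wise orientation tests per vector. This proves Lemma~\ref{lem:levels} for $j=d$.

\subsection{The induction step}

Let $j<d$, and write $h=h_j$, $h'=h_{j+1}=h/r$ and $T=7r$. The procedure $\mathcal P_j$ makes $2T$ passes. Each pass rescales and rounds every current group, calls $\mathcal P_{j+1}$ on the rounded points, and subdivides the groups by the tags obtained. The unrounded points are kept for the next pass. The output tag of a point is the concatenation of its $2T$ tags.

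\paragraph{Rescaling.} In a group $G$ choose any point $z_0$ and a point $z_1$ farthest from it. Define
\[
u(p)=\langle p-z_0,z_1-z_0\rangle,\qquad v(p)=\det(z_1-z_0,p-z_0),
\]
and let $U=u(z_1)=\max_G|u|$ and $V=\max_G|v|$. Both are less than $H=2^{2h+1}$. With $R=2^{h'-2}$, put
\[
\varphi(p)=\frac RH\Bigl(H+\lfloor H/U\rfloor u(p),\ H+\lfloor H/V\rfloor v(p)\Bigr),
\]
where a quotient with denominator zero is read as zero. Then $\varphi(G)\subset[0,2R]^2$. Rounding both coordinates down gives integer points in $[0,2^{h'})^2$. The two quotients are computed once per group, and multiplication by $R/H$ with rounding is a shift. All groups are therefore rescaled and rounded in $\Oh(r^2N)$ time, plus a negligible term.

\paragraph{The recursive call.} Divide the vectors of each type into batches of $r$, the last possibly incomplete. Merge each batch into one level-$(j+1)$ vector by shifting its $t$th member by $tch'$ bits, for $0\le t<r$, and adding. Lane $i$ of member $t$ becomes lane $ir+t$. The new type records the old type and the size of the batch. This gives a layout of the rounded groups with $N/r$ vectors, plus a negligible number. Call $\mathcal P_{j+1}$, and return the tags to their original lanes by masks and shifts.

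Over all passes, a point receives $2T\cdot\Oh(r^{d-j-1})=\Oh(r^{d-j})$ tag bits, which fit in its lane. The types grow by $\Oh(r^d)$ bits, so they retain length $\Oh(\Lambda)$. Apart from negligible terms, the time is $2T\cdot\Oh(r^2N+r^4N/r)=\Oh(r^4N)$ and the space is $\Oh(N)$.

\paragraph{Fineness.} Fix an input group $G_0$ and a line $f=0$. The passes generate a tree of groups with root $G_0$ and depth $2T$. Consider only the groups split by the line, and note that all ancestors of such a group are also split.

Let $G$ be a split group that is not a leaf. Its affine hull has dimension one or two. On that hull $\varphi$ is injective and $f$ is not constant. Hence there is an affine function $g(X,Y)=g_0+g_1X+g_2Y$, with $|g_1|+|g_2|=1$, such that $g\circ\varphi$ is a positive multiple of $f$ on $G$. In dimension one we take $g_2=0$. Call a split child $G'$ of $G$ \emph{thin} if $|g\circ\varphi|\le2$ on $G'$, and \emph{thick} otherwise.

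Rounding changes the value of $g$ by at most $1$. If a thick child has a point with $g\circ\varphi>2$, then, since it also has a point with $g\circ\varphi<0$, its rounded image is split by the line $g=1$. Otherwise it has a point with $g\circ\varphi<-2$, and its rounded image is split by $g=-1$. The induction hypothesis gives
\begin{equation}\label{eq:thick}
\sum_{G'\text{ thick}}|G'|\le2\varepsilon_{j+1}|G|.
\end{equation}

Now let $G'$ be thin, and suppose first that $G$ has dimension two. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the images of $z_0$, $z_1$ and a maximizer of $|v|$ span a triangle with base and height at least $R/2$. The convex hull of $\varphi(G)$ thus has area at least $R^2/8$. One of $|g_1|,|g_2|$ is at least $1/2$, so the set $\{|g|\le2\}\cap[0,2R]^2$ has area at most $16R$. The area of the hull of $G'$ is therefore at most $128/R$ times that of the hull of $G$. If $G$ has dimension one, the hull of $\varphi(G)$ has length at least $R/2$ and that of $\varphi(G')$ has length at most $4$. In both cases the ratio is at most $128/R\le2^{-h'/2}$, as $h'\ge r^3\ge18$.

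For integer points in $[0,2^h)^2$, a two-dimensional hull has area between $1/2$ and $2^{2h}$, and a one-dimensional hull has length between $1$ and $2^{h+1}$. Along a path of split groups the hulls are nested, and the dimension drops at most once. The number of thin steps on such a path is therefore at most
\[
1+\frac{2h+1}{h'/2}+\frac{h+1}{h'/2}=6r+1+\frac4{h'}\le T.
\]
So every path to a split leaf has at least $T$ thick steps.

Fix a sequence of $2T$ labels ``thin'' or ``thick'', at least $T$ of them thick. Consider the total size of the split groups whose paths follow this sequence. A thin step does not increase it, and by \eqref{eq:thick} a thick step multiplies it by at most $2\varepsilon_{j+1}$. There are at most $4^T$ sequences. As $\varepsilon_{j+1}\le1/64$, the split leaves have total size at most
\[
(8\varepsilon_{j+1})^T|G_0|\le\varepsilon_{j+1}^{T/2}|G_0|\le\varepsilon_{j+1}^{\,r}|G_0|=\varepsilon_j|G_0|.
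\]
This completes the proof of Lemma~\ref{lem:levels}.

\subsection{Completion of the proof}

Regard the $m$ input points as a level-$0$ layout with one point per vector and a single group. Apply $\mathcal P_0$ a total of $r^3$ times, subdividing the groups after each application. The final partition has fineness $\varepsilon_0^{r^3}=64^{-\Lambda}\le2^{-\ell}$. Each point receives $\Oh(\Lambda)$ tag bits, so the types have the permitted length and the number of classes is negligible. Apart from negligible terms, the time is $\Oh(r^7m)=\Oh(m\ell^\eta)$ and the space is $\Oh(m)$. \qed

\section{Proof of Proposition~\ref{prop:summary}}

\paragraph{Blocks.} Number the points $0,\dots,n-1$ in the order at $a$, and let $\pi(i)$ be the position of point $i$ in the order at $b$. Let $M$ be the power of two with $D/2<M\le D$. Let $\sigma_i$ be the smallest power of two that is at least $\max(M,\delta_i)$. Then $\sigma_i<2n$, and \eqref{eq:disp} gives
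\[
\sum_i\sigma_i\le nM+2\sum_i\delta_i\le5K.
\]
For a power of two $\sigma\in[M,2n)$ and an integer $z\ge0$, the \emph{block} with scale $\sigma$ and interval $[z\sigma,(z+1)\sigma)$ consists of the indices $i$ in this interval with $\sigma_i=\sigma$. At scale $\sigma$, at most $2n/\sigma$ intervals meet $[0,n)$. There are thus at most $4n/M$ blocks, and bucketing forms them in $\Oh(n)$ time. From now on we ignore empty blocks.

Let $B$ and $B'$ be blocks, possibly equal, with scales $\sigma\le\sigma'$, and let $B'$ have interval $[z\sigma',(z+1)\sigma')$. Call them \emph{neighbours} if the interval of $B$ lies in
\[
I(B')=[(z-2)\sigma',(z+3)\sigma').
\]
For equal scales this relation is symmetric. If $i\in B$ and $j\in B'$ form an inversion, then $|i-j|<2\sigma'$ by \eqref{eq:disp}, so $i\in I(B')$. The endpoints of $I(B')$ are multiples of $\sigma$, so the whole interval of $B$ lies in $I(B')$. Hence every slope in $(a,b)$ comes from neighbouring blocks.

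The neighbours of $B'$ of no larger scale are disjoint subsets of $I(B')$. Summing over unordered pairs of neighbours, and writing $\sigma(B')$ for the scale of $B'$, we obtain
\begin{equation}\label{eq:mass}
\sum_{\{B,B'\}}|B||B'|\le\sum_{B'}5\sigma(B')|B'|=5\sum_i\sigma_i\le25K.
\end{equation}
To list the pairs of neighbours, inspect for each $B'$ all dyadic subintervals of $I(B')$ with length between $M$ and $\sigma(B')$. There are at most $10\sigma(B')/M$ of them. Moreover,
\[
\sum_{B'}\sigma(B')\le\min\bigl(5K,\ 2n\log(4n)\bigr),
\]
where the first bound uses that blocks are nonempty and the second sums scale by scale. The number of pairs, and the time needed to list them, is therefore $\Oh(n\min(1,(\log n)/D))$.

\paragraph{The list.} Apply Proposition~\ref{prop:partition} to each block and choose one representative point in every class. For each unordered pair of distinct classes $G,G'$ from neighbouring blocks, compute the slope of their representatives. If it is defined and lies in $(a,b)$, record it with weight $|G||G'|$. The partitions take $\Oh(n\ell^\eta+2^{C\ell}n/M)$ time, and each pair of neighbours gives at most $4^{C\ell}$ pairs of classes. The stated bounds on time, space and length follow.

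\paragraph{The error.} Let $\rho_i$ be the representative of the class of $i$, and put $\varepsilon=2^{-\ell}$. The weight below $t$ is the number of pairs $\{i,j\}$ from neighbouring blocks for which $\rho_i$ and $\rho_j$ determine a slope in $(a,t)$.

Write $f_u(x,y)=y-ux$. For a block $B$ and any real $\tau$, at most $2\varepsilon|B|$ indices $i\in B$ satisfy
\[
\sgn(f_u(p_i)-\tau)\ne\sgn(f_u(\rho_i)-\tau).
\]
Indeed, for sufficiently small $\xi>0$ the class of every such index is split by one of the two lines $f_u=\tau\pm\xi$. Replace first $p_j$ by $\rho_j$, and then $p_i$ by $\rho_i$. It follows that at most $4\varepsilon|B||B'|$ pairs $(i,j)\in B\times B'$ satisfy
\[
\sgn(f_u(p_i)-f_u(p_j))\ne\sgn(f_u(\rho_i)-f_u(\rho_j)).
\]
Two points determine a slope in $(a,t)$ exactly when these signs at $u=a$ and $u=t$ have product $-1$. Each pair of neighbours thus contributes an error of at most $8\varepsilon|B||B'|$. By \eqref{eq:mass} the total is at most $200\varepsilon K$. \qed

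\section{Proof of Theorem~\ref{thm:main}}

By (F1) it suffices to prove the general statement and take $\psi(x)=\sqrt x$. Let $\gamma$ be as in the definition of admissibility, and use Propositions~\ref{prop:partition} and~\ref{prop:summary} with $\eta=\gamma$. The condition $\ell\le w/C$ holds because $\log D\le\log n\le w$ and $n$ is large.

\paragraph{Correctness.} If $k^*>\Delta$, then $s^-$ exists, since $\hat F(b)\ge K-\Delta\ge k^*-\Delta>0$. Its minimality gives $\hat F(s^--\nu)<k^*-\Delta$, and hence $F(s^--\nu)<k^*$. Suppose $F(a')\ge k^*$. Then $a'\ne a$, so $a'=s^-+\nu$ and the target lies between $s^--\nu$ and $s^-+\nu$. It therefore equals $s^-$.

Similarly, if $F(b')<k^*$, then $b'\ne b$ and so $b'=s^+-\nu$. As $F(s^++\nu)\ge\hat F(s^+)-\Delta\ge k^*$, the target equals $s^+$.

In the remaining case $F(a')<k^*\le F(b')$. Then $a'<b'$, and the update preserves the invariant.

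\paragraph{Progress.} In all cases of steps 3 and 4 we have $\hat F(a')\ge k^*-\Delta$ and $\hat F(b')<k^*+\Delta$. The new count therefore satisfies
\[
K'=F(b')-F(a')<4\Delta=1600\cdot2^{-\ell}K<K/2.
\]
Call a round \emph{early} if $D\ge\log^2n$, and \emph{late} otherwise. In an early round, for large $n$,
\[
K'/n\le3200\,D^{1-1/(4C)}\le D^\theta,\qquad\theta=1-\frac1{8C}.
\]
Counting from $i=0$, the $i$th early round thus has $\log D\le\theta^i\log n$. There are $\Oh(\log\log n)$ early rounds. Since $K$ at least halves in each round, there are also $\Oh(\log\log n)$ late rounds.

\paragraph{Cost.} In an early round $4^{C\ell}=\Oh(\sqrt D)$, so $Z=\Oh(n\log n/\sqrt D)=\Oh(n)$. In a late round $\ell$ is constant, and again $Z=\Oh(n)$. Every round therefore uses linear space. Steps 1 to 4 take $\Oh(n\ell^\gamma)$ time per round. Summing a geometric series over the early rounds and adding the late ones gives $\Oh(n\log^\gamma n)$. All sorting together takes $\Oh(n(\log\log n)^2)$ time. Both totals are $\Oh(n\psi(\log n))$, since $\psi(x)\ge\psi(1)x^\gamma$.

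It remains to bound the cost of the exact counts. For $1\le x\le\log n$, admissibility gives
\[
\psi(x)\le(x/\log n)^\gamma\,\psi(\log n).
\]
In the $i$th early round, the instances of Proposition~\ref{prop:count} have size at most $\min(n,D^2)$ and total size $\Oh(n)$. They cost $\Oh(\theta^{i\gamma}n\psi(\log n))$, and these costs sum to $\Oh(n\psi(\log n))$. In a late round the instances have size $\Oh(\log^3n)$. Over all late rounds they cost
\[
\Oh\Bigl(n\psi(\log n)\,\frac{(\log\log n)^{1+\gamma}}{\log^\gamma n}\Bigr)=\Oh(n\psi(\log n)).
\]
The reductions themselves take $\Oh(n)$ time per round, and the final selection takes $\Oh(n)$ time. \qed

\section{Proof of Proposition~\ref{prop:converse}}

Let $\pi$ be a permutation of $\{0,\dots,n-1\}$ with $I$ inversions, and put $S=4n^3$. Take the $5n$ distinct points
\begin{align*}
A_i&=\bigl(i-\pi(i),\ S(i+\pi(i))\bigr), && 0\le i<n,\\
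L_i&=(5n,\ -i),\qquad R_i=(5n+1,\ S+2ni), && 0\le i<2n.
\end{align*}
A translation makes all coordinates nonnegative and changes no slope. There are four kinds of pairs.
\begin{itemize}
\item The pairs $L_i,R_j$ have slopes $S+2nj+i$. These take each integer value from $S$ to $S+4n^2-1$ exactly once.
\item The pairs $L_i,L_j$ and $R_i,R_j$ have infinite absolute slope.
\item The $4n^2$ pairs containing exactly one point $A_i$ have horizontal distance above $4n$ and vertical distance below $4nS$. Their absolute slopes are below $S$.
\item For a pair $A_i,A_j$, put $e=|i-j|$ and $e'=|\pi(i)-\pi(j)|$, both between $1$ and $n-1$. For an inversion the absolute slope is $S|e-e'|/(e+e')<S$. Otherwise it is $S(e+e')/|e-e'|$, which is infinite or exceeds $S(1+1/n)=S+4n^2$.
\end{itemize}
Exactly $4n^2+I$ absolute slopes are thus below $S$, and the next $4n^2$ are $S,S+1,\dots,S+4n^2-1$. The rank of the median is $k=\lfloor5n(5n-1)/4\rfloor+1$, and $4n^2+I<5n^2<k\le8n^2$. Therefore $\hat\beta=S+k-4n^2-I-1$, and we take $J=S+k-4n^2-1$. \qed

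\section{Proof of Proposition~\ref{prop:real}}

Word operations were used for endpoints, partitions, sorting and counting. We replace each in turn.

Treat $\nu$ symbolically as a sufficiently small positive number, and the initial $b$ as a sufficiently large one. Comparisons at an endpoint become lexicographic comparisons of real numbers.

To partition $m$ points, compute a $(1/384)$-net by (F4), which also holds for real points. Add three noncollinear points and apply Lemma~\ref{lem:net}. Repeat within every class, to depth $\ell$. This gives a $2^{-\ell}$-fine partition with $2^{\Oh(\ell)}$ classes in $\Oh(m\ell)$ time and linear space. Proposition~\ref{prop:summary} then holds with $\eta=1$ and no upper limit on $\ell$.

The initial orders take $\Oh(n\log n)$ time. Every later order differs from the current order at $a$ by at most $K=nD$ inversions, so adaptive sorting produces it in $\Oh(n\log(2+D))$ time and linear space \citep{Mehlhorn79}. By the progress bounds above, these costs sum to $\Oh(n\log n)$.

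Finally, count inversions by merge sort. The proof of Theorem~\ref{thm:main} now applies with $\psi(x)=x$ and $\gamma=1$. \qed

\end{document}
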